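# A TRICHOTOMY FOR COST-AWARE ACTIVE LOCAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cost-aware active local learning replaces an expensive label by cheaper labels that determine it. A few such labels may suffice, but the learner does not know which ones. We ask how the cost of finding them can grow with the number $n$ of candidates. For every hypothesis class with finitely many labels, we prove that the worst-case number of queries is **$O(1)$, $\Theta(\log n)$, or $\Theta(n)$**, and we identify the rate through three combinatorial parameters. No bound on the VC dimension is assumed, and randomization does not change the rate. For VC classes, the same three rates govern spending under arbitrary prices, relative to a learner that knows the cheapest sufficient labels in advance. For exact scalar responses, the gap between logarithmic and linear rates persists, and our search has optimal dependence on all of its parameters. The other gap disappears: the rate can be unbounded and arbitrarily slow.

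## 1 INTRODUCTION

When labels have unequal prices, an active learner need not pay for the point it selects. It can buy cheaper labels, called surrogates, until all consistent hypotheses give the same answer at that point. Anonymous (2026) introduces this setting as cost-aware active local learning (CALL), building on Backurs et al. (2020). A set of surrogates that forces the answer is a certificate.

Known examples show two extremes. For thresholds, the two neighbors of the selected point say everything the pool can say about it. In contrast, Anonymous (2026, Section C.2.3) gives a class whose one-label certificates take linearly many queries to find. That paper also proves a sufficient budget for disagreement search. The budget requires a class of finite complexity, depends on the unknown truth, and is not shown to be necessary.

This paper studies what lies between the extremes. Suppose that the labels of $n$ candidates would determine the selected label. How many must the learner buy, and how much more must it spend than a learner that knows the cheapest certificate? Since the class is arbitrary, one might expect rates such as $\sqrt n$, $\log^2 n$, or $\log\log n$ to occur.

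We show that, with finitely many labels, none of these query rates occurs (Theorem 3). Either a bounded set of surrogates can be chosen before any response is seen, or logarithmically many adaptive queries are necessary and sufficient, or a constant fraction of the pool must be bought. The logarithmic bound comes from a search that repeatedly halves the collection of sets that could still be certificates. It applies even to classes for which labeling the pool requires every label. Under unequal prices, it competes with the cheapest certificate without knowing that certificate's cost (Theorem 4).

For classes of VC dimension $v$, we further show that asking for one label instead of the whole pool saves at most a factor $O(v\log n)$ in the worst case, and that this factor is attained (Theorem 5). We then relax the requirements in two ways. Three rates remain when the learner may guess, provided minimal certificates have bounded size (Theorem 7). With scalar responses, arbitrarily slow rates appear (Theorem 8). All results concern exact labels under realizability and measure query cost rather than computation.

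## 2 RELATED WORK

**Labeling a whole pool.** Hanneke & Yang (2015) characterize minimax active learning through the star number. For binary classes with infinitely many distinct queries, Moshkov's dichotomy states that evaluating an arbitrary function of $n$ labels takes either $\Theta(\log n)$ or $n$ queries; see Durdymyradov & Moshkov (2023, Proposition 1). Kane et al. (2017) obtain a dichotomy for richer queries through the inference dimension. For label queries, these results give no sublinear bound when the star number is infinite. Our halving step adapts the leave-one-out argument of Kane et al. (2017), which is related to the sampling method of Clarkson (1995). We apply it to possible certificates, so almost all labels may remain unknown.

**Local and reliable prediction.** Backurs et al. (2020) evaluate a predictor with small average error at a requested point. Reliable learners answer only where the consistent hypotheses agree (Rivest & Sloan, 1988; El-Yaniv & Wiener, 2012). Our problem is to evaluate the reliable predictor of the fully labeled pool at one point, without buying the pool. Anonymous (2026, Theorems 3 and 17) gives an upper bound through a disagreement coefficient and a lower bound through a linear program. Golovin et al. (2010) approximate the best policy under a known prior. These bounds do not determine which growth rates are possible.

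**Priced queries.** Charikar et al. (2002) introduce the comparison with the cheapest certificate for function evaluation. Cicalese & Laber (2011) bound the resulting ratio through fractional hitting sets of the minimal certificates. Such a bound is linear when there are linearly many disjoint certificates, as in the logarithmic example of Section 4. For total Boolean functions, repeatedly querying a possible certificate makes progress because opposite certificates intersect (Blum & Impagliazzo, 1987). In a hypothesis class, they need not intersect.

## 3 METHODOLOGY

### 3.1 PRELIMINARIES

Let $\mathcal F$ be a nonempty class of functions from $\mathcal X$ to $\mathcal Y$. In classification, $\mathcal Y$ has finite size $K\ge2$. For scalar responses, $\mathcal Y=[0,1]$ and a tolerance $\varepsilon\ge0$ is fixed. Logarithms are natural unless a base is shown.

Fix a selected point $x$. A finite set $S\subseteq\mathcal X\setminus\{x\}$ *certifies* $f\in\mathcal F$ if all members of $\mathcal F$ that agree with $f$ on $S$ have the same value at $x$. For scalar responses, these values need only lie in an interval of length $2\varepsilon$. We use two facts throughout: a superset of a certificate is a certificate, and whether $S$ certifies $f$ depends only on the labels of $f$ on $S$.

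An *instance* consists of $x$, a finite cache $A$ of points with known labels, and a finite candidate set $\mathcal C$. The sets $A$, $\mathcal C$, and $\{x\}$ are disjoint. The truth $f^\star$ is any member of $\mathcal F$ consistent with the cache. A policy knows the class and the instance, and adaptively queries $f^\star$ on a set $Q\subseteq\mathcal C$. It *succeeds* if $A\cup Q$ certifies $f^\star$.

Given positive prices on $\mathcal C\cup\{x\}$, write $c(T)=\sum_{z\in T}c(z)$. A learner that knew where to look would pay

$$\mathrm{OPT}(f^\star)=\min\Big(\{c(x)\}\cup\{c(T):T\subseteq\mathcal C,\ A\cup T\text{ certifies }f^\star\}\Big).$$

A *complete* policy always ends by succeeding or by querying $x$ directly. Its total cost is $C_x$.

**Definition 1.** *Consider all instances with at most $n$ candidates.*

- *$\Lambda(n)$ is the least $q$ such that every instance has a randomized policy with at most $q$ queries that succeeds with probability at least $1/2$ for every truth certified by $A\cup\mathcal C$.*
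- *$\Lambda^{\rm det}(n)$ is the same quantity for deterministic policies.*
- *$\rho(n)$ is the infimum of $r\ge1$ such that every instance, under any prices, has a complete policy with $\mathbb EC_x\le r\,\mathrm{OPT}(f^\star)$ for every truth.*

Thus $\Lambda(n)\le\Lambda^{\rm det}(n)\le n$. Repeating a policy $\lceil\log_2(1/\delta)\rceil$ times reduces its failure probability to $\delta$.

### 3.2 THE THREE RATES

A search can be difficult for three reasons. A certificate may be long. Many possible certificates may have to be checked separately. Finally, different truths may need different surrogates. We measure each difficulty by one parameter.

**Definition 2.** *Each of the following is a supremum over all selected points, with value zero if no such configuration exists.*

- *The **certificate number** $\kappa$ is the largest size of an inclusion-minimal certificate.*
- *The **local star number** $\sigma$ is the largest $m$ for which there are a center $f_0\in\mathcal F$ and petals $(f_1,S_1),\dots,(f_m,S_m)$ such that*

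$$S_i\text{ certifies }f_i,\qquad f_i=f_0\text{ on }S_j\ \ (j\ne i),\qquad \textstyle\bigcup_iS_i\text{ does not certify }f_0.\tag{1}$$

- *The **essential number** $\beta$ is the largest size of a finite set $B$ such that, for every $z\in B$, some function is certified by $B$ but not by $B\setminus\{z\}$.*

We call a configuration satisfying Eq. (1) a local star. For nontrivial binary classes, $\kappa+1$ is the dual Helly number of Bousquet et al. (2020).

**Theorem 3.** *Every class with finitely many labels satisfies exactly one of the following.*

1. *$\beta<\infty$. Then $\Lambda^{\rm det}(n)\le\beta$, and the queries can be fixed before any response is seen.*
2. *$\beta=\infty$ and $\kappa,\sigma<\infty$. Then $\Lambda(n)$ and $\Lambda^{\rm det}(n)$ are $\Theta(\log n)$.*
3. *$\kappa=\infty$ or $\sigma=\infty$. Then $\Lambda(n)$ and $\Lambda^{\rm det}(n)$ are $\Theta(n)$.*

**Remark.** The implicit constants depend on the class. The proof also shows that if $\Lambda(n)\le q$ for all $n$, then $\beta\le2K^q$. Any budget independent of the pool size can therefore be met, up to this increase, by a fixed query set whose price is known in advance. Section B gives the proof.

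### 3.3 COST-AWARE CERTIFICATE SEARCH

Let $R\supseteq A$ contain the points whose labels are currently known. A set $T\subseteq\mathcal C$ is *viable given $R$* if $A\cup T$ certifies some function that agrees with $f^\star$ on $R$. The learner can decide viability from the known labels. Further labels can only remove viable sets, and a set that completes a certificate for the truth always remains viable.

Algorithm 1 buys a few random viable sets and discards those that the responses rule out. An outer loop doubles the allowed price of a set. In the algorithm and its guarantee, a zero value of $\kappa$ or $\sigma$ is replaced by one.

**Algorithm 1** Certificate search

**Require:** An instance, prices $c$, and the parameters $\kappa,\sigma$

1. Set $R=A$, and let $b$ be the lowest price in $\mathcal C\cup\{x\}$.
2. While $R$ does not certify $f^\star$ and $b<c(x)$, run the following phase:
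   - Let $\mathcal T$ contain all viable $T\subseteq\mathcal C$ with $|T|\le\kappa$ and $c(T)\le b$.
   - Until $\mathcal T$ is empty or $R$ certifies $f^\star$, repeat this round: draw $4\sigma$ sets independently and uniformly from $\mathcal T$, query their unknown labels, add their points to $R$, and delete the sets that are no longer viable.
   - Double $b$.
3. If $R$ certifies $f^\star$, return the certified label or the midpoint of the certified interval. Otherwise, query $x$.

**Theorem 4.** *Suppose $\kappa,\sigma<\infty$, with either class labels or scalar responses, and put $H=\kappa\log_2(n+1)+3$. Algorithm 1 is complete, and for every truth and all prices,*

$$\mathbb EC_x\le(16\sigma H+2)\,\mathrm{OPT}(f^\star).\tag{2}$$

*Moreover, $\Lambda(n)\le4\kappa\sigma H$.*

**Remark.** The algorithm uses only parameters of the class. Its benchmark is the cheapest certificate, whereas Lemma 5 of Anonymous (2026) compares a capped search with the same search run without a cap. That cap can be added here: falling back before surrogate spending exceeds $c(x)$ at most doubles the cost of a run and limits it to $2c(x)$. Section A gives the analysis.

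### 3.4 CLASSES OF FINITE VC DIMENSION

For a binary class, a *star* is a set $Z$ with functions $f_0$ and $(f_z)_{z\in Z}$ such that, within $Z$, each $f_z$ differs from $f_0$ exactly at $z$. The star number $\mathfrak s$ is the supremum of the sizes of stars. Querying the undetermined candidates in random order recovers all $n$ labels with at most $\min\{n,\mathfrak s\}(1+\log n)$ expected queries. The next result limits the improvement available to a local method.

**Theorem 5.** *For a binary class of VC dimension $1\le v<\infty$,*

$$\frac{\min\{n,\mathfrak s\}}{4v}\le\max\{1,\Lambda(n)\}\le2\min\{n,\mathfrak s\}(1+\log n).\tag{3}$$

*In particular, the rate is linear exactly when $\mathfrak s=\infty$. In that case, $\rho(n)\ge n/(8v^3)$ for all $n\ge v$.*

In the worst case, locality therefore saves at most a factor $4v(1+\log n)$. This order is attained for $n\ge v^2$ by $v$ independent thresholds on disjoint lines. They have $\Lambda(n)\le2$, while labeling the pool takes $\Omega(v\log(n/v))$ queries.

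The disagreement guarantee of Anonymous (2026) uses a finitely supported candidate distribution $\mu$ and assumes that, for all $f\in\mathcal F$,

$$\mu\{f\ne f^\star\}\le r\quad\Longrightarrow\quad f(x)=f^\star(x).\tag{4}$$

Let $\Lambda^{\rm tr}(r)$ be the least number of queries that suffices, for every $x$ and $\mu$, to succeed with probability at least $1/2$ for every truth satisfying this transfer condition. The cache is empty, and queries lie in the support of $\mu$.

**Corollary 6.** *(a) For every binary VC class, and every class with finitely many labels and $\kappa<\infty$, the ratio $\rho(n)$ is $\Theta(1)$, $\Theta(\log n)$, or $\Theta(n)$ in the three cases of Theorem 3.*

*(b) For every binary VC class, $\Lambda^{\rm tr}(r)$ is $O(1)$, $\Theta(\log(1/r))$, or $\widetilde\Theta(1/r)$ in those cases, where $\widetilde\Theta$ hides one factor of $\log(1/r)$.*

Part (a) needs some assumption. For linear functionals on an infinite-dimensional space over $\mathbb F_2$, a set is a certificate exactly when its span contains $x$. Then $\kappa=\infty$, but $\rho(n)=1$ because the cheapest certificate does not depend on the truth. Section C proves both results.

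### 3.5 GUESSED LABELS AND SCALAR RESPONSES

**Guessed labels.** A learner may accept a small chance of returning a wrong label. Let $\Lambda^{\rm pred}(n)$ be the worst-case number of queries needed to output $f^\star(x)$ with probability at least $2/3$ whenever $A\cup\mathcal C$ certifies $f^\star$. Call a local star *balanced* if half its petals have each label at $x$.

**Theorem 7.** *For a binary class with $\kappa<\infty$, $\Lambda^{\rm pred}(n)$ is $O(1)$, $\Theta(\log n)$, or $\Theta(n)$. It is linear exactly when there are arbitrarily large balanced local stars.*

The search example of Anonymous (2026) becomes a balanced local star when one candidate is dropped from each half. For bounded certificates, examples of this form are thus the only obstruction to logarithmic prediction.

**Scalar responses.** One exact scalar response can carry unbounded information. This affects only one of the two gaps.

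**Theorem 8.** *Every scalar class has $\Lambda(n)=O(\log n)$ if $\kappa,\sigma<\infty$, and $\Lambda(n)=\Theta(n)$ otherwise. For $\varepsilon\le1/4$, the following also hold.*

*(a) There is a universal $c_0>0$ such that, for all integers $k,s\ge1$, some class has $\kappa\le k$, $\sigma\le2s$, and, for all large $n$,*

$$\Lambda(n)\ge c_0k^2s\log n,\qquad\rho(n)\ge c_0ks\log n.$$

*(b) For every nondecreasing unbounded $h:\mathbb N\to[0,\infty)$, some class has $\Lambda(n)\to\infty$ and $\Lambda^{\rm det}(n)\le h(n)+3$.*

Part (a) matches both bounds of Theorem 4 up to universal constants. Part (b) shows that Theorem 3 needs its finite label set. Both constructions encode information in the exact responses and are not intended as models of measurements. Section D gives the details.

## 4 EXAMPLES

Table 1 compares labeling the pool with certifying one label. A *product* of classes on disjoint domains chooses one function independently on each domain. Certification depends only on the domain containing $x$, so $\kappa$, $\sigma$, $\beta$, $\Lambda$, and $\Lambda^{\rm det}$ of a product are the suprema over its factors.

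Table 1: Worst-case numbers of queries.

| Class | Whole pool | One label |
|---|---|---|
| Thresholds on $\mathbb R$ | $\Theta(\log n)$ | at most $2$ |
| Lipschitz functions on $\mathbb R$ | $\Theta(n)$ | at most $2$ |
| Halfplanes on three parallel lines | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Infinite product of the preceding class | $\Theta(n)$ | $\Theta(\log n)$ |
| Intervals on $\mathbb R$; halfplanes in $\mathbb R^2$ | $\Theta(n)$ | $\Theta(n)$ |
| Lipschitz functions on $\mathbb R^2$ | $\Theta(n)$ | $\Theta(n)$ |

**Constant rate.** For thresholds and $L$-Lipschitz functions on the line, the nearest labeled point on each side implies every other constraint at $x$. Hence $\beta\le2$, and querying these two points suffices.

**Logarithmic rate.** On $\{-1,0,1\}\times\mathbb R$, let $f_h(u,w)=\mathbf 1\{w\ge h(u)\}$ with $h$ affine. The restriction to each line is a threshold, so $\mathfrak s\le6$. Take $x=(0,0)$ and $B=\{(-1,-i),(1,i):1\le i\le m\}$. Under $h(u)=iu$, the labels force $h(-1)\le-i$ and $h(1)\le i$, and hence label $1$ at $x$. If either of these two points is removed, raising $h$ by $1/2$ on its line, while keeping it fixed on the opposite line, preserves the other labels and changes the label at $x$. Thus $\beta=\infty$. An infinite product of this class has the same rate and infinite VC dimension.

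**Linear rate.** Intervals and halfplanes have infinite star number, so Theorem 5 applies. Intervals nevertheless have $\Lambda^{\rm pred}(n)\le2$: predict $1$ exactly when both neighbors are positive.

For $L$-Lipschitz functions on the plane and $0<\varepsilon<1/2$, place $z_0,\dots,z_m$ evenly on the circle of radius $(\varepsilon+\eta)/L$ around $x$. Set

$$f_0=\tfrac12,\qquad f_i(z)=\tfrac12+\max\{0,2\eta-L\|z-z_i\|\},\qquad S_i=\{z_0,z_i\}.$$

For small $\eta>0$, each $f_i$ differs from $f_0$ at only one of these points. The center leaves an interval of length $2\varepsilon+2\eta$ at $x$, while $S_i$ leaves length $2\varepsilon$ under $f_i$. Hence $\sigma=\infty$.

## 5 CONCLUSION

With finitely many labels, finding surrogates that determine a selected label has only three worst-case rates. For VC classes, these rates also describe spending relative to the cheapest certificate under arbitrary prices. The gap above $\log n$ holds for scalar responses as well, while the gap below it does not. We leave open the optimal dependence on $\kappa$ for binary labels and the possible rates under label noise.

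## A PROOFS FOR CERTIFICATE SEARCH

Throughout this appendix, $\kappa$ and $\sigma$ are finite, zero values are replaced by one, and $m=4\sigma$. We first analyze one round, then sum the costs, and finally remove the randomness for finite label sets.

### A.1 HALVING THE VIABLE SETS

**Lemma 9.** *Fix the truth, a set $R$ with $A\subseteq R\subseteq A\cup\mathcal C$, and a list of $N\ge1$ subsets of $\mathcal C$, possibly with repetitions. Draw $T_1,\dots,T_m$ independently and uniformly from the list, and let $R'=R\cup\bigcup_iT_i$. Let $N'$ be zero if $R'$ certifies $f^\star$, and otherwise the number of entries viable given $R'$. Then $\mathbb EN'\le N/2$.*

*Proof.* Write $R_{-i}=R\cup\bigcup_{j\ne i}T_j$. Let $E_i$ be the event that $R'$ does not certify $f^\star$ and $T_i$ is viable given $R_{-i}$. For each $i$ for which $E_i$ occurs, choose a function $f_i$ that witnesses viability, and put $S_i=A\cup T_i$. These petals and the center $f^\star$ satisfy Eq. (1), because $S_j\subseteq R_{-i}$ for $j\ne i$. At most $\sigma$ of the events therefore occur. By symmetry, $\Pr(E_m)\le\sigma/m=1/4$.

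Condition on $T_1,\dots,T_{m-1}$. Let $p$ be the fraction of entries $T$ for which $R_{-m}\cup T$ certifies $f^\star$. Let $a$ be the fraction of entries that lack this property but are viable given $R_{-m}$. Then $\mathbb Ea=\Pr(E_m)\le1/4$.

Every entry viable given $R'$ is also viable given $R_{-m}$, so $N'\le(a+p)N$. With conditional probability $p$, the last draw completes a certificate and $N'=0$. Thus

$$\mathbb E[N'\mid T_1,\dots,T_{m-1}]\le(1-p)(a+p)N\le(a+\tfrac14)N.$$

Taking expectations proves the claim. □

### A.2 QUERY COUNT AND COST

*Proof of Theorem 4.* A phase starts with at most $(n+1)^\kappa$ sets. Let $N_j$ be the number remaining after $j$ rounds, set to zero once the phase ends. Lemma 9 gives

$$\Pr(N_j\ge1)\le\min\{1,(n+1)^\kappa2^{-j}\}.\tag{5}$$

Summing over $j\ge0$ bounds the expected number of rounds by $H$. A round costs at most $4\sigma b$, so the phase costs at most $4\sigma Hb$ in expectation, whatever happened earlier.

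If $A\cup T$ certifies $f^\star$, it contains a minimal certificate. The uncached part of that certificate has size at most $\kappa$ and price at most $c(T)$, and it is always viable. Hence a phase with $b\ge c(T)$ ends in success.

If the cache certifies the truth, the algorithm pays nothing. Otherwise, $\mathrm{OPT}$ is at least the initial value of $b$. Let $b^*$ be the first value in the doubling sequence with $b^*\ge\mathrm{OPT}$, so $b^*<2\,\mathrm{OPT}$. Either $b^*\ge c(x)$, or the optimum is a surrogate set and phase $b^*$ succeeds if reached. In both cases no later phase is run, and the values of $b$ in the executed phases sum to less than $4\,\mathrm{OPT}$. A direct query occurs only if $c(x)\le b^*<2\,\mathrm{OPT}$. Adding these costs proves Eq. (2).

To bound $\Lambda$, run one phase without a price restriction for at most $\lfloor H\rfloor$ rounds. It makes at most $4\kappa\sigma H$ queries. By Eq. (5), it succeeds with probability at least $3/4$ whenever $A\cup\mathcal C$ certifies the truth. □

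### A.3 REMOVING RANDOMNESS

We use the sample compression argument of Littlestone & Warmuth (1986).

**Lemma 10.** *For $K$ labels, there is $M=M(\kappa,\sigma,K)$ with the following property. Given the labels on $R$ and a list of $N\ge1$ candidate sets of size at most $\kappa$, one can choose $M$ entries whose labels, for every consistent truth, either complete a certificate or leave at most $3N/4$ entries viable.*

*Proof.* Draw $M\ge5m$ entries $T_1,\dots,T_M$ independently and uniformly. A *description* consists of an index tuple $J\in\{1,\dots,M\}^m$ and a list of labels for the points of the sets $T_j$, $j\in J$, in a fixed order. After padding the label lists, there are at most $M^mK^{\kappa m}$ descriptions. Each determines the entries that would remain viable after those labels were observed. Inconsistent labels leave none.

Call a description bad if it leaves more than $3N/4$ entries viable but at most $M/2$ of the draws viable. Condition on the draws indexed by $J$, and suppose the first condition holds. At least $M-m$ other draws are then independently viable with probability above $3/4$. Since $M/2\le\frac58(M-m)$, Hoeffding's inequality bounds the probability of the second condition by $e^{-(M-m)/32}\le e^{-M/40}$. Choose $M$ so that $M^mK^{\kappa m}e^{-M/40}<1$, and fix a sample with no bad description.

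Suppose the labels on $R$ and all sampled sets do not certify the truth. Apply Lemma 9 to the list $T_1,\dots,T_M$. No choice from this list completes a certificate, so some tuple $J$, with its true labels, leaves at most $M/2$ draws viable. This description is not bad. It therefore leaves at most $3N/4$ original entries viable, and the remaining labels cannot increase that number. □

## B PROOFS FOR THE THREE RATES

### B.1 LOWER BOUNDS

**Lemma 11.** *The following bounds hold for integers $m\ge1$. The last two use an empty cache, and only the last needs finitely many labels.*

1. *$\Lambda(n)\ge\min\{n,\kappa\}$.*
2. *If $\kappa<\infty$ and $m\le\sigma$, then $\Lambda(\kappa m)\ge m/2$.*
3. *If $\kappa<\infty$ and $m\le\beta$, then $\Lambda(\kappa m)\ge\log_K(m/2)$.*

*Proof.* For the first bound, take a minimal certificate of size at least $\min\{n,\kappa\}$. Make that many of its points candidates and cache the rest. By minimality, success requires every candidate.

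For the second, take a local star with $m$ petals and shrink each $S_i$ to a minimal certificate. This preserves Eq. (1). Let $\mathcal C=\bigcup_iS_i$, so $|\mathcal C|\le\kappa m$. The sets $D_i=\{z\in\mathcal C:f_i(z)\ne f_0(z)\}$ are disjoint, because $D_i$ avoids every $S_j$ with $j\ne i$.

Fix the seed of a $q$-query policy. Its run under $f_0$ does not succeed and meets at most $q$ of the sets $D_i$. For every other $i$, the run under $f_i$ observes the same labels and also fails. Thus each seed succeeds for at most $q$ petals. Averaging over seeds gives $q\ge m/2$.

For the third, take $B$ as in Definition 2 with $|B|\ge m$. Choose distinct $z_1,\dots,z_m\in B$ and functions $f_i$ certified by $B$ but not by $B\setminus\{z_i\}$. Choose minimal certificates $S_i\subseteq B$ for them, and let $\mathcal C=\bigcup_iS_i$. Since $\mathcal C\subseteq B$, success under $f_i$ requires querying $z_i$. For a fixed seed, the policy is a $K$-ary tree of depth at most $q$, which has fewer than $K^q$ query nodes. It succeeds for fewer than $K^q$ indices $i$. Averaging gives $K^q\ge m/2$. □

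### B.2 CERTIFIED LABELS

*Proof of Theorem 3.* Suppose $\beta<\infty$. Choose an inclusion-minimal $B\subseteq A\cup\mathcal C$ that certifies every function certified by $A\cup\mathcal C$. Removing any point of $B$ loses some such function, so $|B|\le\beta$. Querying $B\setminus A$ succeeds whenever success is possible.

Suppose $\kappa,\sigma<\infty$. Start with all candidate sets of size at most $\kappa$ and apply Lemma 10 repeatedly. After $O(\kappa\log(n+1))$ rounds, each using at most $\kappa M$ queries, either the truth is certified or no set is viable. The latter is impossible if $A\cup\mathcal C$ certifies the truth. Hence $\Lambda^{\rm det}(n)=O(\log n)$. If also $\beta=\infty$, Lemma 11(3) with $m=\lfloor n/\kappa\rfloor$ gives $\Lambda(n)=\Omega(\log n)$.

If $\kappa=\infty$, Lemma 11(1) gives $\Lambda(n)=n$. If $\kappa<\infty=\sigma$, Lemma 11(2) gives $\Lambda(n)\ge\lfloor n/\kappa\rfloor/2$. The three cases are exhaustive, and their conclusions show that they are exclusive. □

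### B.3 GUESSED LABELS

*Proof of Theorem 7.* Take a balanced local star with $2m$ petals and form the instance of Lemma 11(2). For a fixed seed, the answer under $f_0$ is wrong for $m$ petals, and at least $m-q$ of these produce the same run. Error at most $1/3$ requires $(m-q)/(2m)\le1/3$, or $q\ge m/3$. Arbitrarily large balanced stars therefore give the linear rate.

Now suppose no local star has $s$ petals of each label. Search over pairs $(T^0,T^1)$ of candidate sets of size at most $\kappa$, querying both sets when a pair is drawn. Call a pair viable if, for each $y\in\{0,1\}$, the set $A\cup T^y$ certifies a consistent function with label $y$ at $x$.

If $2s$ of the events $E_i$ in Lemma 9 occurred, we could take the witness of label $0$ for $s$ of them and that of label $1$ for the others. This would be a forbidden star. The lemma therefore holds for pairs, with $2s$ in place of $\sigma$. After $O(\log n)$ queries, with probability at least $3/4$, the truth is certified or no pair is viable. In the latter case, some label has no viable set. The true label always has one, so we return the other label.

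It remains to show that an unbounded rate is $\Omega(\log n)$. Fix $q\ge1$. A majority of five runs raises accuracy from $0.6$ to above $2/3$, so some instance has no $q$-query policy of accuracy $0.6$. This instance has finitely many labelings and trees. By the minimax theorem, there is a distribution on its certified truths under which every depth-$q$ tree has accuracy below $0.6$.

Draw $M\ge100\cdot2^q$ truths from this distribution. For each, let $T_i$ be the uncached part of a fixed minimal certificate, and keep only $\bigcup_iT_i$ as candidates. A complete depth-$q$ tree on these candidates is described by its leaf labels and, at each query node, an index $i$ and a position in $T_i$. There are at most $(2\kappa M)^{2^q}$ descriptions.

The tree given by a description is independent of the truths it does not name. To be correct on $2M/3$ truths, it must be correct on at least $0.65M$ unnamed ones. By Hoeffding's inequality, this has probability at most $e^{-M/200}$. Take $M=C4^q$ with $C$ sufficiently large in terms of $\kappa$. A union bound then gives a sample on which every tree has accuracy below $2/3$. Hence $\Lambda^{\rm pred}(\kappa C4^q)>q$ for every $q$. □

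## C PROOFS FOR PRICES AND VC CLASSES

### C.1 RELATING PRICES TO QUERY COUNTS

**Lemma 12.** *For every class, $\rho(n)\le4\Lambda^{\rm det}(n)+2$. Conversely, suppose $r>\rho(n)$ and $k\ge1$. Every instance with at most $n$ candidates has a policy with at most $2rk$ queries that succeeds with probability at least $1/2$ whenever the truth has a certificate in $A\cup\mathcal C$ with at most $k$ uncached points. In particular, $\Lambda(n)\le2\kappa\rho(n)$.*

*Proof.* In phase $b$ of Algorithm 1, instead run an optimal deterministic policy on the candidates of price at most $b$. This costs at most $b\Lambda^{\rm det}(n)$ and succeeds if a certificate of price at most $b$ exists. The doubling argument of Section A.2 gives the first bound.

For the converse, give the candidates unit prices and set $c(x)=2rk+1$. For the stated truths, some complete policy has expected cost at most $rk$. With probability at least $1/2$, it spends at most $2rk$ and therefore succeeds without querying $x$. Stop it before it exceeds that amount. □

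### C.2 SHORT SEARCHES PRODUCE SHATTERED SETS

If a policy usually fails under some function, its guarantee implies that this function is not certified. The label at $x$ can then be changed without changing the candidate labels. We repeat this step to build a shattered set.

*Proof of Theorem 5.* We first recall the standard upper bound. Within any $i$ candidates, those whose labels are not determined by the cache and the other $i-1$ form a star. In a random order, the $i$th candidate thus needs a query with probability at most $\min\{n,\mathfrak s\}/i$. Summation and Markov's inequality give the right side of Eq. (3).

For the left side, take a star $Z$ of size $\min\{n,\mathfrak s\}$ with center $f_0$, and put $q=\max\{1,\Lambda(n)\}$. For each $x\in Z$, fix an optimal policy with candidates $Z\setminus\{x\}$ and an empty cache. It never succeeds under $f_0$, because $f_x$ has the same candidate labels. Let $w_x(z)$ be the probability that it queries $z$ under $f_0$. Then $\sum_zw_x(z)\le q$.

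Call $Y\subseteq Z$ attainable if some $f\in\mathcal F$ differs from $f_0$ within $Z$ exactly on $Y$. We claim that

$$Y\text{ attainable},\quad x\notin Y,\quad\sum_{z\in Y}w_x(z)<\tfrac12\quad\Longrightarrow\quad Y\cup\{x\}\text{ attainable}.\tag{6}$$

Indeed, let $f$ attain $Y$. With probability above $1/2$, its run equals the unsuccessful run under $f_0$. The policy's guarantee implies that $Z\setminus\{x\}$ does not certify $f$. Some function therefore agrees with $f$ there and differs at $x$, proving Eq. (6).

We now use the random-order argument familiar from Turán's theorem. Give the points independent uniform times $u_z\in[0,1]$, and let $I$ contain those $x$ with $\sum_{z:u_z<u_x}w_x(z)<1/2$. By Markov's inequality,

$$\Pr(x\in I)\ge\int_0^{1/(2q)}(1-2qu)\,du=\frac1{4q}.$$

Every subset of $I$ is attainable: start with the empty set and add its points in time order using Eq. (6). Thus $I$ is shattered, and $v\ge\mathbb E|I|\ge|Z|/(4q)$.

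Finally, suppose $\mathfrak s=\infty$, $n\ge v$, and $\rho(n)<r<n/(4v^2(v+1))$. For every instance, fix the policy of Lemma 12 with $k=v$. Take a star of size $(v+1)(n-v+1)$ with center $f_0$. Partition it uniformly at random into points $x_1,\dots,x_{v+1}$, which form a set $I$, and parts $Z_1,\dots,Z_{v+1}$ of size $n-v$. Put $A_j=\bigcup_{i>j}Z_i$. Instance $j$ has selected point $x_j$, candidates $\mathcal C_j=Z_j\cup(I\setminus\{x_j\})$, and cache $A_j$ labeled by $f_0$.

Let $p_j$ be the probability that its policy queries a point of $I$ under $f_0$. Conditional on the instance, $I\setminus\{x_j\}$ is a uniform $v$-subset of its $n$ candidates. Hence $\mathbb Ep_j\le2rv^2/n$ and $\mathbb E\sum_jp_j<1/2$. Fix a partition with every $p_j<1/2$.

We show by induction on $j$ that, for each $Y\subseteq\{x_1,\dots,x_j\}$, some function differs from $f_0$ within $I\cup A_j$ exactly on $Y$. For $j=0$, use $f_0$. Suppose $f$ has this property for $Y$ at level $j-1$. It also serves for $Y$ at level $j$. Moreover, it is consistent with the cache of instance $j$ and differs from $f_0$ on $\mathcal C_j$ only within $I$. It therefore fails with probability above $1/2$. Consequently, $A_j\cup(I\setminus\{x_j\})$, which has $v$ uncached points, does not certify $f$. This gives a function for $Y\cup\{x_j\}$.

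At $j=v+1$, the set $I$ is shattered, a contradiction. Therefore $\rho(n)\ge n/(4v^2(v+1))\ge n/(8v^3)$. □

*Proof of Corollary 6.* For (a), Theorem 3 and Lemma 12 give all upper bounds, and give the lower bounds when $\kappa<\infty$. A VC class with $\kappa=\infty$ has the linear rate, so Theorem 5 supplies its lower bound.

For (b), let $\mu$ be uniform on fewer than $1/r$ candidates. Eq. (4) then says exactly that the candidates certify the truth. The lower bounds of Lemma 11(3) and Eq. (3) use empty caches and so apply with $n=\lceil1/r\rceil-1$.

Conversely, with probability at least $3/4$, every function consistent with $O((v/r)\log(1/r))$ independent draws has $\mu$-error at most $r$ (Blumer et al., 1989). By Eq. (4), those draws certify the truth. Use them as candidates and run an optimal policy twice. The success probability is at least $9/16$, and Theorem 3 gives the stated bounds. □

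## D PROOFS FOR SCALAR RESPONSES

The first assertion of Theorem 8 follows from Theorem 4 and Lemma 11(1–2). Both remaining parts use additive secret sharing (Benaloh & Leichter, 1988).

### D.1 SHARING MESSAGES AMONG LABELS

Take a finite set $Z$, a further point $x$, a finite parameter set $\Omega$, and an indexed family of nonempty *blocks* $G\subseteq Z$. Each $\omega\in\Omega$ has one designated block $G(\omega)$. Given $\omega$ and a bit $y$, each block has a message with two fields. Its *hint* depends only on $\omega$. Its *answer* is $y$ for the designated block and blank otherwise. Encode the messages in a finite cyclic group.

A hypothesis is specified by $\omega$, $y$, arbitrary bits $(e_z)_{z\in Z}$, and arbitrary shares $(\xi_{G,z})_{z\in G}$ that sum to the message of each block $G$. Its values are

$$f(x)=y,\qquad f(z)=\tfrac34e_z+\mathrm{code}_z\big((\xi_{G,z})_{G\ni z}\big),$$

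where $\mathrm{code}_z$ is an injection into $[0,1/4]$.

A selected point $z\in Z$ is never certified, since flipping $e_z$ changes only $f(z)$, and by more than $2\varepsilon$. At $x$, a set $S$ is a certificate exactly when $G(\omega)\subseteq S$. If this inclusion holds, the shares reveal $y$. Otherwise, we can flip $y$ and adjust one share outside $S$.

For lower bounds, set $y=0$ and draw $\omega$, the bits $e_z$, and the shares uniformly subject to the sum constraints. In any query order, a block's shares are independent and uniform until its last point is queried. A policy can thus be simulated by a procedure that reads a message only when it completes that block. If the policy succeeds with probability $1/2$, we can fix all randomness except $\omega$ and retain at least this probability.

The *blank run* of this deterministic procedure receives the true hints and only blank answers. It stops if its labels become inconsistent with the class. It agrees with the true run until $G(\omega)$ is completed, so success implies that the blank run completes $G(\omega)$.

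### D.2 OPTIMALITY OF THE SEARCH BOUNDS

*Proof of Theorem 8(a).* Let $|Z|=n$ and $N=\lfloor n^{k/4}\rfloor$. Form $N$ blocks, each from $k$ independent uniform points. Suppose $kt\le n^{1/4}$. For $t$ given blocks to cover at most $kt/2$ points, at least half of their draws must repeat an earlier draw. The probability that some $t$ blocks do so is at most

$$N^t\,2^{kt}(kt/n)^{kt/2}\le(2n^{-1/8})^{kt}.$$

For large $n$, these bounds sum to less than one over $t\ge1$. Fix blocks for which none of the events occurs. Then any $q$ points contain at most $2q/k$ blocks, provided $2q+k\le n^{1/4}$.

Put $M=\lfloor N/s\rfloor$, and index $sM$ of the blocks as $G_{i,u}$, with row $i\le s$ and position $u\le M$. Discard the rest. A parameter is $\omega=(a_1,\dots,a_s,j)$, with positions $a_i$ and a row $j$. The hint of $G_{i,u}$ is $\operatorname{sign}(u-a_i)\in\{-1,0,1\}$, and the designated block is $G_{j,a_j}$. Thus $\kappa\le k$.

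In a local star, each petal's set contains its designated block. Two petals cannot share that block, since it would then certify the center. If three petals had designated blocks in one row, the outer two would give opposite hints at the middle block. Both must agree with the center there, which is impossible. Hence $\sigma\le2s$.

Consider a policy that succeeds with probability at least $1/2$ on candidates $Z$, with an empty cache and $q$ queries. We may assume $2q+k\le n^{1/4}$, since otherwise the desired bound holds for large $n$. Its blank run is a ternary tree of depth at most $2q/k$, and the path taken does not depend on $j$.

Let $W$ count the rows $i$ for which this run completes $G_{i,a_i}$. Its success probability is at most $\mathbb EW/s$, so $\mathbb EW\ge s/2$. As $W\le s$, it follows that $\Pr(W\ge s/4)\ge1/3$. A leaf with $W\ge s/4$ fixes at least $s/4$ of the independent positions and has probability at most $M^{-s/4}$. Therefore

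$$3^{2q/k}M^{-s/4}\ge\tfrac13,\qquad q\ge\frac k2\Big(\frac s4\log_3M-1\Big).$$

For large $n$, we have $\log M\ge(k/5)\log n$, so $q=\Omega(k^2s\log n)$ with a universal constant. The product of these classes over all large $n$ retains $\kappa\le k$ and $\sigma\le2s$. Lemma 12 gives the bound on $\rho$. □

### D.3 ARBITRARILY SLOW RATES

We need instances that are hard although all their small subpools are easy. The following result supplies them.

**Lemma 13** (Anbalagan et al., 2015, Theorem 4.4)**.** *For all positive integers $g$ and $\ell$, there is a finite digraph with no directed cycle shorter than $g$ in which, for every set of at most $\ell$ vertices, some vertex has an arc to every member of that set.*

*Proof of Theorem 8(b).* For each $d\ge2$, choose $n_d\ge2$ with $h(n_d)\ge d$. Take the digraph of Lemma 13 with $g=n_d^2+1$ and $\ell=d^2$, on vertices $\{1,\dots,L\}$. Let $Z=\Omega=\{1,\dots,4d\}^L$. For distinct $z,z'\in Z$, let $\lambda(z,z')$ be their first differing coordinate. Use three kinds of blocks:

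- Every singleton is a block with an empty hint, and $G(\omega)=\{\omega\}$.
- Every pair $\{z,z'\}$ is a block. Its hint lists $\omega_i$ for all $i$ having no arc to $\lambda(z,z')$.
- Every set of $d+1$ points is a block whose hint is $\omega$.

For the upper bound, it suffices to consider $\omega\in\mathcal C$. Otherwise, either the cache already certifies the truth or the whole pool does not. At most $d+2$ queries suffice, since any $d+1$ candidates reveal $\omega$.

If $2\le|\mathcal C|\le n_d$, three queries suffice. The set $P$ of values $\lambda(z,z')$ over candidate pairs has fewer than $n_d^2$ members, so it induces an acyclic digraph. Choose a pair whose value of $\lambda$ has no incoming arc from $P$. Its hint reveals $\omega_i$ for every $i\in P$. Any two candidates differ in one of these coordinates, so the hint identifies $\omega$, which we then query.

For the lower bound, take $\mathcal C=Z$ with an empty cache, and consider a blank run with at most $d$ queries. It receives information only from pairs, and these reveal adaptively chosen coordinates of the uniform vector $\omega$. Conditional on the history, the unrevealed coordinates remain uniform. At most $d^2$ pairs have been completed, so some vertex has an arc to all their values of $\lambda$. Its coordinate is unrevealed. Each query therefore equals $\omega$ with conditional probability at most $1/(4d)$, and the success probability is at most $1/4$. Hence $\Lambda(|Z|)>d$.

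Take the product over all $d\ge2$. Its nondecreasing function $\Lambda$ is unbounded. On pools of size at most $n$, factor $d$ needs at most three queries if $n\le n_d$, and at most $d+2\le h(n)+2$ otherwise. Thus $\Lambda^{\rm det}(n)\le h(n)+3$. □
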